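\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\def\L{\mathsf{L}}
\def\H{\mathsf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\ciid}{C_n^{\mathrm{IID}}}
\newcommand{\giid}{G_{\mathrm{IID}}}

\begin{document}

\title{Shannon Capacity of Many Receptors\\ with Mean-Field Cooperative Binding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-state receptors that bind ligand independently have a capacity proportional to their number, which neither feedback nor input memory improves. Many receptors, however, bind cooperatively. We find the large-$n$ capacity of $n$ two-state receptors whose rate constants are smooth positive functions of the bound fraction. We assume that the concentration can be varied freely between two positive extremes, at each of which the population has a single, nondegenerate steady state; in between it may be multistable. The capacity per receptor converges to a single-letter formula: the largest mean information rate of a mixture of steady states whose mean Lyapunov exponent is at most zero. A memoryless feedback link of capacity $R$ replaces zero by $R$. Without feedback, when no single state attains the maximum, every asymptotically optimal code makes the population oscillate between stable and unstable states. In that case we also find the exact second term of the capacity, which has order $n/\log n$. In a Curie--Weiss example, IID capacity, capacity and feedback capacity grow with three different slopes.
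\end{abstract}

\section{Introduction}

A cell reads a chemical message through the binding and unbinding of its receptors. These receptors often interact, so that the occupancy of some changes the kinetics of the others. Strong interaction turns the population into a switch, with two stable levels of occupancy at one ligand concentration and an unstable level between them. This paper asks how much information such a population can receive, and what signals deliver it.

Thomas and Eckford found the capacity of one two-state receptor \cite{TE16a}. They then showed that, in the continuous-time limit, $n$ independent receptors have $n$ times that capacity, attained by IID inputs with or without feedback \cite{TE16b}. Their paper ends with a pair of \emph{cooperative} receptors whose feedback capacity exceeds its IID capacity. Their method traps the capacity between these two quantities, so it leaves the cooperative case undetermined.

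Related work treats independent receptors with a finite time step \cite{TF15}, and gives the capacity of receptors with one input-sensitive transition \cite{ET18}. For channels whose state is the previous output, the feedback capacity is known \cite{CB05}, and in some families it equals the capacity \cite{PAW14,ZCW26}. Interacting receptors and spins have been studied through signal-to-noise ratios \cite{SMW11}, precision bounds \cite{LSG16}, simulated information rates \cite{MIW19} and static capacities \cite{CM26}. We know of no earlier formula for the capacity of a cooperative population under time-varying input.

Here we allow the rate constants to depend on the bound fraction $y$ in any smooth positive way, provided that the population has one nondegenerate steady state at the lowest concentration and one at the highest. Each attainable steady state $y$ has an information rate $g(y)$ per receptor and a Lyapunov exponent $\lambda(y)$, both explicit. Our main result, Proposition~\ref{prop:main}, is that with a feedback link of capacity $R$ nats per second,
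\begin{equation}\label{eq:intro}
\lim_{n\to\infty}\frac{C_n(R)}{n}=\max\Big\{\int g\,d\mu:\ \int\lambda\,d\mu\le R\Big\},
\end{equation}
where $\mu$ ranges over probability distributions on the steady states. The Shannon capacity is the case $R=0$.

Thus unstable states can be used without feedback, if they are paid for with time in stable ones. The transmitter holds the population at an unstable state until fluctuations of size $n^{-1/2}$ are about to become macroscopic, and then moves it to a stable state where they shrink again. When such mixing is necessary, we find the exact $n/\log n$ correction to the capacity (Proposition~\ref{prop:second}) and show that all asymptotically optimal codes oscillate (Proposition~\ref{prop:osc}). Propositions~\ref{prop:iid} and \ref{prop:cw} compare with IID inputs, which can fall short by an arbitrarily large factor.

Several ingredients come from earlier work. The bound on mutual information follows Kabanov and Davis \cite{Kab78,Dav80}, and the deterministic approximation follows Kurtz \cite{Kur70}. The constraint in \eqref{eq:intro} is a data-rate inequality of the kind found in networked control \cite{TM04,NEMM04}, which is also the origin of our feedback scheme. The closest versions of that inequality are in \cite{Yuk16,GKY21}; for $R=0$ compare \cite{Rue96}. Unstable Gaussian channels with complete feedback are treated in \cite{KC15}, and the logarithmic escape time from an unstable point is classical \cite{Kif81}. Our contribution is to show that this constraint determines the capacity to first order, and that a sharp finite-$n$ form of it determines the second.

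\section{System model}

\subsection{Cooperative receptors}

The input is a concentration $X_t\in[\L,\H]$, with $0<\L<\H$. The output is the fraction $Y_t\in\{0,\frac1n,\dots,1\}$ of bound receptors, which jumps
\begin{align*}
y&\to y+\tfrac1n\quad\text{at rate } n\,a(y)X_t, & a(y)&=(1-y)k_+(y),\\
y&\to y-\tfrac1n\quad\text{at rate } n\,b(y), & b(y)&=y\,k_-(y).
\end{align*}
Here $k_\pm$ are positive $C^2$ functions on $[0,1]$. Constant $k_\pm$ give the independent receptors of \cite{TE16b}, and the cooperative example there is an instance with $n=2$.

The drift is $f(y,x)=a(y)x-b(y)$. Hence $y$ is a steady state at the concentration $c(y)=b(y)/a(y)$. The function $c$ runs from $0$ to $\infty$ and need not be monotone. We assume throughout:
\begin{quote}
(A) The equations $c(y)=\L$ and $c(y)=\H$ have one root each, $y_\L$ and $y_\H$, and $c'\ne0$ at these roots.
\end{quote}
In words, the input range extends past both ends of any hysteresis loop that it meets. The attainable steady states form the interval $J=[y_\L,y_\H]\subset(0,1)$. In its interior, input $\H$ drives $y$ up and input $\L$ drives it down.

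Logarithms are natural, and $n$ is large. The letter $K$ denotes a positive constant that depends on the channel but not on $n$ or the code, and may change from line to line. By (A) and compactness,
\begin{equation}\label{eq:contract}
(y-y_x)f(y,x)\le-(y-y_x)^2/K,\qquad x\in\{\L,\H\},\ y\in[0,1].
\end{equation}
If $F'$ is Lipschitz, the generator of the chain at input $x$ maps $F$ to
\begin{equation}\label{eq:gen}
F'(y)f(y,x)+O(1/n).
\end{equation}
In particular, holding the input at $\L$ \emph{resets} the population: from any initial state,
\begin{equation}\label{eq:reset}
\E(Y_t-y_\L)^2\le e^{-t/K}+K/n .
\end{equation}

\subsection{Codes and feedback}

A code of duration $T$ carries a uniformly distributed message $M$, and the decoder sees the path $Y_0^T$. Capacity is the supremum of the rates, in nats per second, attainable with vanishing error probability as $T\to\infty$ at fixed $n$. Our upper bounds hold for any known initial state, and our lower bounds hold for an unknown one.

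A \emph{feedback link} is a discrete memoryless channel $W$ from receiver to transmitter, used every $\Delta$ seconds, with capacity $R\Delta$ nats per use. It does not depend on $n$. Its inputs are functions of the path observed so far, and $X_t$ is a function of $M$ and the earlier link outputs. We write $C_n(R)$ for the resulting capacity, and $C_n=C_n(0)$ for the capacity without feedback. We write $C_n(\infty)$ for the capacity with complete feedback, where $X_t$ may depend on the whole past of $Y$.

\subsection{Information rate and stability of a steady state}

For $x,r\in[\L,\H]$ let
\[
\Psi(x)=\frac{(x-\L)\H\log\H+(\H-x)\L\log\L}{\H-\L}-x\log x,\qquad
\ell(x,r)=x\log\frac xr-x+r\ge0 .
\]
For $y\in J$ define
\begin{equation}
g(y)=a(y)\Psi(c(y)),\qquad \lambda(y)=(\partial_yf)(y,c(y))=-a(y)c'(y).
\end{equation}
Thus $g(y)$ is the information rate per receptor of a fast binary IID input with mean $c(y)$, while the population is at $y$. The state is unstable if $\lambda(y)>0$. Direct calculation gives, for $y\in J$,
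\begin{equation}\label{eq:identity}
a(y)\Psi(x)=g(y)-a(y)\ell(x,c(y))+\Psi'(c(y))f(y,x).
\end{equation}

Let $G(R)$ be the right side of \eqref{eq:intro}, with $\mu$ supported on $J$, and let $G(\infty)=\max_Jg$. The maximum is attained on the boundary of the convex hull of the plane curve $(\lambda,g)$, so two atoms suffice. Since $\lambda(y_\L)<0$, the concave function $G$ is continuous at every $R\ge0$, and Lagrange duality gives
\begin{equation}\label{eq:dual}
G(R)=\min_{\theta\ge0}\,\max_{y\in J}\,\big[g(y)-\theta(\lambda(y)-R)\big].
\end{equation}
For an optimal $\theta$ we define two nonnegative losses on $J$:
\begin{equation}\label{eq:loss}
D(y)=G(R)-g(y)+\theta(\lambda(y)-R),\qquad
\Lambda(y,x)=D(y)+a(y)\ell(x,c(y)).
\end{equation}

\section{Results}

The first three subsections develop the upper and lower bounds. The remaining ones combine them and give examples.

\subsection{Mutual information is bounded by the steady-state rates}

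For a given code write $\avg{Z}=T^{-1}\int_0^T\E Z_t\,dt$. Let $\hat X_t=\E[X_t\mid Y_s,\,s<t]$, in a predictable version, and let $\bar y$ be the point of $J$ nearest to $y$.

\begin{lemma}\label{lem:info}
For every code with $T\ge n$, with any kind of feedback, $\avg{|Y-\bar Y|}=O(n^{-1/2})$ and
\[
\frac{I(M;Y_0^T)}{nT}\le\avg{g(\bar Y)-a(\bar Y)\ell(\hat X,c(\bar Y))}+O(n^{-1/2}).
\]
\end{lemma}

\begin{IEEEproof}
Let $F(y)=(y-\bar y)^2$. Since $f$ is nondecreasing in $x$, \eqref{eq:contract} gives $F'f\le-F/K$. Dynkin's formula and \eqref{eq:gen} give $\avg{F(Y)}=O(1/n)$, which proves the first claim.

Compare the law of the output and the link symbols, given $M$, with the law obtained when the binding rate is $na(Y)\hat X$. The latter does not depend on $M$, so the mean divergence bounds the mutual information. The likelihood ratio formula for point processes \cite[Ch.~VI]{Bre81} gives
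\[
I(M;Y_0^T)\le nT\avg{a(Y)\ell(X,\hat X)}\le nT\avg{a(Y)\Psi(\hat X)},
\]
where the second step bounds $x\log x$ by its chord on $[\L,\H]$. By \eqref{eq:identity},
\[
a(y)\Psi(x)=g(\bar y)-a(\bar y)\ell(x,c(\bar y))+\Psi'(c(\bar y))f(y,x)+O(|y-\bar y|).
\]
Because $f$ is affine in $x$, we may replace $\hat X$ by $X$ in the average of the third term. That average is then $O(1/n)$, by Dynkin's formula with $F'(y)=\Psi'(c(\bar y))$.
\end{IEEEproof}

\subsection{The mean Lyapunov exponent is bounded by the capacity of the link}

Choose a positive $C^2$ function $\omega$ on $[0,1]$ that equals $1/a$ on $J$. On $J$ we have $\omega f=x-c(y)$. Therefore
\[
\lambda(y):=\min_{x\in[\L,\H]}\frac{\partial_y(\omega f)(y,x)}{\omega(y)}
\]
is a Lipschitz extension of $\lambda$ to $[0,1]$. The next lemma limits the net expansion that an input chosen in advance can produce.

\begin{lemma}\label{lem:expand}
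For every deterministic input, all $s\le t$, and every state at time $s$,
\[
\E\exp\int_s^t\lambda(Y_u)\,du\le K\sqrt n\,e^{K(t-s)/n}.
\]
\end{lemma}

\begin{IEEEproof}
Let $Q_t$ be the rate matrix, and regard $\omega$ as a row vector. For $0<y<1$ and input $x$,
\begin{align*}
(\omega Q_t)(y)&=nx\big[(\omega a)(y-\tfrac1n)-(\omega a)(y)\big]+n\big[(\omega b)(y+\tfrac1n)-(\omega b)(y)\big]\\
&=-\partial_y(\omega f)(y,x)+O(1/n).
\end{align*}
At $y=0$ and $y=1$ we have $(\omega Q_t)(y)\le K-n/K$. Hence $\omega(Q_t+\operatorname{diag}\lambda)\le(K/n)\omega$ entrywise. The nonnegative matrix
\[
\Phi_{s,t}(y,z)=\E\Big[e^{\int_s^t\lambda(Y_u)du}\,\mathbf 1\{Y_t=z\}\ \Big|\ Y_s=y\Big]
\]
satisfies $-\partial_s\Phi_{s,t}=(Q_s+\operatorname{diag}\lambda)\Phi_{s,t}$. It follows that
\begin{equation}\label{eq:super}
\omega\Phi_{s,t}\le e^{K(t-s)/n}\omega .
\end{equation}

Next we show, by Nash's method \cite{Nash58}, that every transition probability over one second is at most $Kn^{-1/2}$. Let $v$ solve the forward or the backward Kolmogorov equation for half a second, starting from the indicator of a state. The rows of $Q_t$ sum to zero. By the calculation above with $\omega\equiv1$, its column sums are at most $K$. Thus $\|v\|_1\le K$. Write $w=\|v\|_2^2$, and let $\nabla v$ be the vector of differences between neighboring states. Since $Q_t(y,y+\frac1n)+Q_t(y+\frac1n,y)\ge n/K$,
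\[
\dot w=-\sum_{y\ne z}Q_t(y,z)(v_y-v_z)^2+\sum_zv_z^2\sum_yQ_t(y,z)\le-\frac nK\|\nabla v\|_2^2+Kw .
\]
Moreover
\[
w^2\le K\max v^2\le K\big(\min v^2+2\|v\|_2\|\nabla v\|_2\big)\le K\big(n^{-2}+w^{1/2}\|\nabla v\|_2\big).
\]
So whenever $w$ exceeds a large constant times $n^{-1/2}$, we have $\|\nabla v\|_2^2\ge w^3/K$ and $\dot w\le-nw^3/K$. Hence $w\le Kn^{-1/2}$ after half a second. The Chapman--Kolmogorov equation at the midpoint and the Cauchy--Schwarz inequality give the claimed bound.

Since $\lambda$ is bounded, $\Phi_{s,s+1}(y,z)\le Kn^{-1/2}\omega(z)$. For $t\ge s+1$, \eqref{eq:super} now gives
\[
\sum_z\Phi_{s,t}(y,z)\le Kn^{-1/2}\sum_z(\omega\Phi_{s+1,t})(z)\le K\sqrt n\,e^{K(t-s)/n}.
\]
For $t<s+1$ the lemma is trivial.
\end{IEEEproof}

\begin{lemma}\label{lem:rate}
For every code with $T\ge n$ that uses a link of capacity $R$, we have $\avg{\lambda(Y)}\le R+O(n^{-1}\log n)$.
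\end{lemma}

\begin{IEEEproof}
Fix the message. Let $W^*$ be the capacity-achieving output distribution of the link. Every $W(\cdot\mid u)$ has divergence at most $R\Delta$ from $W^*$. Consider a second system in which the link outputs are replaced by independent samples from $W^*$. By the chain rule, the divergence of the true system from this one is at most $RT$. In the second system the input is deterministic once we condition on the samples, so Lemma~\ref{lem:expand} applies to it. The Donsker--Varadhan inequality gives
\[
\E\int_0^T\lambda(Y_t)\,dt\le RT+\log(K\sqrt n)+KT/n .
\]
Divide by $T$ and average over messages.
\end{IEEEproof}

Lemma~\ref{lem:info} and \eqref{eq:loss} give, for finite $R$ and $T\ge n$,
\begin{equation}\label{eq:master}
\frac{I(M;Y_0^T)}{nT}\le G(R)-\avg{\Lambda(\bar Y,\hat X)}-\theta\big(R-\avg{\lambda(Y)}\big)+O(n^{-1/2}).
\end{equation}

\subsection{Signaling along a deterministic trajectory}

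Our codes superimpose fast binary data on a slow \emph{envelope} $u_t\in[\L,\H]$, which is piecewise constant on a block $[0,T]$. The envelope may depend on link outputs received during the block, where the link inputs depend on $Y$ at finitely many fixed times in the block. When the link is used, $T$ is a multiple of $\Delta$.

\begin{lemma}\label{lem:code}
Suppose the envelope is deterministic on a finite union of intervals $\mathcal T\subset[0,T]$. Let $\E_y$ refer to the chain with input $u$ and initial state $y$. Then
\[
T\,C_n(R)\ge n\min_y\int_{\mathcal T}\E_y[a(Y_t)]\,\Psi(u_t)\,dt-\log(n+1).
\]
\end{lemma}

\begin{IEEEproof}
Divide $\mathcal T$ into short slots on which $u$ is constant, with no feedback sampling time inside a slot. In each slot replace $u$ by an independent symbol in $\{\L,\H\}$ with mean $u$. Since the symbols are independent, the mutual information of the block is at least the sum of the informations about the single symbols. Each symbol is also independent of the state at the start of its slot. If that state is $z$ and the slot has length $\tau$, the state at the end of the slot carries $\tau na(z)\Psi(u)+o(\tau)$ nats about the symbol, as in \cite{TE16b}. The rate matrix is affine in the input, so the averaged transition matrix of the slot differs by $O(\tau^2)$ from that under $u$. As the slots shrink at fixed $n$, the sum therefore tends to $n\int_{\mathcal T}\E_y[a(Y_t)]\Psi(u_t)\,dt$.

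Successive blocks, observed at slot endpoints, form a finite-state channel without feedback, with $n+1$ states. For such a channel and any input distribution, every rate per use below $\min_{s_0}I(\text{input};\text{output}\mid s_0)-\log(n+1)$ is achievable from all initial states $s_0$ \cite[Thms.~4.6.1 and 5.9.2]{Gal68}.
\end{IEEEproof}

Under a deterministic envelope,
\begin{equation}\label{eq:sde}
Y_t=Y_0+\int_0^tf(Y_s,u_s)\,ds+\xi_t ,
\end{equation}
where $\xi$ is a martingale with $\E\xi_T^2\le KT/n$. By Doob's inequality,
\begin{equation}\label{eq:doob}
\Pr\Big(\sup_{t\le T}|\xi_t|>\delta\Big)\le\frac{KT}{n\delta^2}.
\end{equation}

\begin{lemma}\label{lem:track}
There is a constant $K_0$ with the following property. Let $T\ge1$, let $z(t)\in J$ solve $\dot z=f(z,u)$ on $[0,T]$, and put $\Gamma=\max_{s\le t}\exp\int_s^t\lambda(z)$. Let a right-continuous path $Y$ satisfy \eqref{eq:sde} with $|\xi_t|\le\delta$, and put $e_t=Y_t-z(t)$. If $K_0\Gamma(|e_0|+T\delta)<1/T$, then
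\[
|e_t|\le K_0\Big(|e_0|\exp\int_0^t\lambda(z)+\Gamma T\delta\Big),\qquad 0\le t\le T.
\]
\end{lemma}

\begin{IEEEproof}
We have $e_t=e_0+\int_0^tm_se_s\,ds+\xi_t$, where $|m_s-\partial_yf(z(s),u_s)|\le K|e_s|$. Hence
\[
e_t=e_0\exp\Big(\int_0^tm\Big)+\xi_t+\int_0^t\exp\Big(\int_s^tm\Big)m_s\xi_s\,ds .
\]
Along $z$ we have $\partial_yf=\lambda(z)+\frac{d}{dt}\log a(z)$. So, up to and including the first time that $|e_t|\ge1/T$, we have $\exp\int_s^tm\le K\exp\int_s^t\lambda(z)$, and the claimed bound holds. That bound is less than $1/T$, so there is no such time.
\end{IEEEproof}

\subsection{As $n\to\infty$, capacity per receptor has a single-letter form}

We can now state the main result.

\begin{prop}\label{prop:main}
Assume (A). For every feedback link of capacity $R\ge0$, and for complete feedback ($R=\infty$),
\[
\lim_{n\to\infty}C_n(R)/n=G(R).
\]
Moreover $C_n(R)\le nG(R)+O(\sqrt n)$.
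\end{prop}

\begin{IEEEproof}
The upper bound follows from Fano's inequality, \eqref{eq:master} and Lemma~\ref{lem:rate}; for $R=\infty$, Lemma~\ref{lem:info} suffices. Complete feedback can simulate a link with $R>\max\lambda$, so we need the lower bound only for finite $R$.

Fix $\eps>0$. By continuity of $G$ there are interior points $y_1,y_2$ of $J$ and $p\in[0,1]$ with
\[
\bar\lambda:=(1-p)\lambda(y_1)+p\lambda(y_2)<R,\qquad
\bar g:=(1-p)g(y_1)+pg(y_2)\ge G(R)-\eps .
\]
Constants in this proof may depend on these choices. If $R=0$ put $R'=0$; otherwise choose $R'$ with $\max(\bar\lambda,0)<R'<R$. In both cases $\bar\lambda<R'$.

\emph{One cycle.} For large $P$, let $z$ be the following solution of $\dot z=f(z,u)$. It rests at $y_1$ for time $(1-p)P$, moves to $y_2$ under $\H$ or $\L$, rests there for time $pP$, and returns to $y_1$ under the other extreme input. Its duration is $P+O(1)$, and
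\[
\int\lambda(z)=\bar\lambda P+O(1),\qquad\int a(z)\Psi(u)=\bar gP .
\]
Put $\rho=e^{-K_1P}$ with $K_1$ a large constant. By Lemma~\ref{lem:track} with $\delta=0$, every solution with the same envelope that starts within $\rho$ of $y_1$ stays within $1/P$ of $z$. It therefore stays in $J$, and its integral of $\lambda$ is also $\bar\lambda P+O(1)$.

\emph{Correction.} Divide $[y_1-\rho,y_1+\rho]$ into $\lceil e^{R'P}\rceil$ equal cells. During the cycle, the receiver sends the index of the cell in which the cycle began (an arbitrary index if there is none). By the coding theorem for the link, the maximal error probability tends to zero as $P\to\infty$. If $R=0$ there is one cell and nothing is sent.

Let $z'$ be the solution started at the center of the decoded cell. It ends within $1/P$ of $y_1$. The transmitter appends one second, in which it applies $\H$ or $\L$ until $z'$ reaches $y_1$, and then applies $c(y_1)$.

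Suppose the cycle began within $\rho$ of $y_1$, and let $n\to\infty$ with $P$ fixed. Apply \eqref{eq:doob} and Lemma~\ref{lem:track} to the solution started at the center of the true cell, and apply Gronwall's inequality to the extra second. Except on a decoding error or an event of probability $o(1)$, the path $Y$ stays within $2/P$ of $z$ during the cycle, and finishes the extra second within
\[
K\rho\,e^{(\bar\lambda-R')P}+o(1)<\rho
\]
of $y_1$. The cycle can then be repeated.

\emph{A block.} First apply $\L$ for time $K_2P+O(1)$, chosen so that the block length is a multiple of $\Delta$. Then apply $\H$ for the time that the deterministic solution takes from $y_\L$ to $y_1$. If $K_2$ is large, \eqref{eq:reset}, \eqref{eq:doob} and Gronwall's inequality place $Y$ within $\rho$ of $y_1$, with probability tending to one as $n\to\infty$ and then $P\to\infty$. Follow this by $m$ corrected cycles, and let $\mathcal T$ be the union of the cycles without their extra seconds. Lemma~\ref{lem:code}, in the same two limits, gives
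\[
\liminf_{n\to\infty}\frac{C_n(R)}n\ge\frac{m\bar g}{K_2+m}.
\]
Let $m\to\infty$ and $\eps\to0$.
\end{IEEEproof}

In particular, a link is as good as complete feedback, to first order, exactly when some maximizer of $g$ has $\lambda\le R$.

If cooperativity affects only one of the two reactions, feedback gives no first-order gain. Indeed, if $k_+$ is constant then $a$ is decreasing. Among the roots of $c(y)=x$, the smallest then has the largest $g$, and it has $\lambda\le0$. If $k_-$ is constant, write $g=b\Psi(c)/c$ and use the largest root.

\subsection{Without feedback, oscillation sets the second term}

Now let $R=0$ and $G=G(0)$. Call the channel \emph{steady} if some $y\in J$ has $\lambda(y)\le0$ and $g(y)=G$. Otherwise call it \emph{pulsed}.

Consider a pulsed channel, and let $\Z=\{y\in J:D(y)=0\}$. An optimal $\mu$ is supported on $\Z$ and has $\theta\int\lambda\,d\mu=0$. If $\theta=0$, or if $\lambda$ vanished somewhere on $\Z$, the channel would be steady. So $\theta>0$, and $\Z$ splits into nonempty compact sets $\Z_-$ and $\Z_+$ on which $\lambda<0$ and $\lambda>0$ respectively. The multiplier is unique, since $\theta=(g-G)/\lambda$ on the support of $\mu$.

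The least loss per unit distance in moving up or down through an interior point $y$ of $J$ is
\[
r_\pm(y)=\inf\Big\{\frac{\Lambda(y,x)}{|f(y,x)|}:\ x\in[\L,\H],\ \pm f(y,x)>0\Big\}.
\]
These functions are upper semicontinuous and vanish on $\Z$ (let $x\to c(y)$), so they are continuous there. Off $\Z$ they are positive and continuous, because locally the infimum can be restricted to a fixed compact set of $x$ on which $f\ne0$.

On the convex hull $J_0$ of $\Z$ they are also bounded:
\begin{equation}\label{eq:bounded}
r_+(y)\le\frac{\Lambda(y,\H)}{|f(y,\H)|}\le K,\qquad r_-(y)\le\frac{\Lambda(y,\L)}{|f(y,\L)|}\le K .
\end{equation}
Indeed, each denominator has only one zero, which is simple and is an endpoint of $J$. If that endpoint belongs to $J_0$, it belongs to $\Z$, and the Lipschitz numerator vanishes there too.

For $y,y'\in\Z$ define
\[
S(y,y')=\Big|\int_y^{y'}(r_++r_-)\Big|,\qquad
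\Pi(y,y')=\frac1{2|\lambda(y)|}+\frac1{2|\lambda(y')|},
\]
and set
\begin{equation}\label{eq:kappa}
\kappa=\min_{y\in\Z_-,\ y'\in\Z_+}\frac{S(y,y')}{\Pi(y,y')} .
\end{equation}
Here $S$ is the cost of a round trip, and $\Pi\log n$ is the time needed to expand by a factor $\sqrt n$ and contract again. Between $y$ and $y'$ lies a zero of $\lambda$, where $D>0$, so $\kappa>0$.

\begin{prop}\label{prop:second}
Assume (A). For a steady channel, $C_n=nG+O(n^{7/8})$. For a pulsed channel,
\[
C_n=nG-(\kappa+o(1))\frac n{\log n}.
\]
\end{prop}

\begin{IEEEproof}[Proof of the lower bounds]
Each block begins with a reset of length $K\log n$, after which $\E(Y-y_\L)^2\le K/n$. We then follow a solution $z$ that starts at $y_\L$.

In the steady case the optimal point is interior, since $G>0$ and $g$ vanishes at the ends of $J$. Move there under $\H$ and rest for time $n^{1/7}$. Then $\Gamma=O(1)$. With $\delta=n^{-1/3}$, \eqref{eq:doob} and Lemma~\ref{lem:track} give $\E|Y_t-z(t)|=O(n^{-4/21})$. Lemma~\ref{lem:code} gives $C_n\ge nG-O(n^{6/7}\log n)$. With the upper bound of Proposition~\ref{prop:main}, this settles the steady case.

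In the pulsed case let $y_1\in\Z_-$ and $y_2\in\Z_+$ attain \eqref{eq:kappa}, with values $S$ and $\Pi$. The point $y_2$ is interior, but $y_1$ may not be. Let $y_1'$ lie at distance $(\log n)^{-2}$ from $y_1$, toward $y_2$.

Fix a small $\eps>0$; the constants $K$ below do not depend on it. On the part of the segment from $y_1$ to $y_2$ at distance at least $\eps$ from $y_1$, compactness gives step functions $x_\pm(y)$ for which $\pm f(y,x_\pm)$ is bounded below by a positive number and $\Lambda/|f|\le r_\pm+\eps$. On the remaining part use $\H$ and $\L$. By \eqref{eq:contract} and \eqref{eq:bounded}, the resulting round trip between $y_1'$ and $y_2$ takes time $O(\log\log n)$ and has $\int\Lambda\,dt\le S+K\eps$.

Form a cycle by resting at $y_2$ for time $(\frac12-2\eps)(\log n)/\lambda(y_2)$, and at $y_1'$ for the time that makes $\int\lambda(z)$ vanish over the cycle. The period is $(1-4\eps+o(1))\Pi\log n$, and the two rests add $o(1)$ to $\int\Lambda\,dt$. By \eqref{eq:identity},
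\[
a(z)\Psi(u)=G+\theta\lambda(z)-\Lambda(z,u)+\Psi'(c(z))\dot z .
\]
The second and fourth terms integrate to zero over a cycle.

After the reset, move to $y_1'$ under $\H$, which takes time $O(\log\log n)$, and run $\lfloor(\log n)^2\rfloor$ cycles. Then $\Gamma\le n^{1/2-2\eps+o(1)}$. With $\delta=n^{-1/2+\eps}$, \eqref{eq:doob} and Lemma~\ref{lem:track} give $\E|Y_t-z(t)|\le n^{-\eps+o(1)}$. The preparation occupies a fraction $O((\log n)^{-2})$ of the block. Lemma~\ref{lem:code} gives
\[
\frac{C_n}n\ge G-\frac{S+K\eps+o(1)}{(1-4\eps)\Pi\log n}.
\]
Since $\eps$ is arbitrary, the lower bound follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound for a pulsed channel]
Take any codes without feedback, one for each $n$, with $T\ge n$ and
\[
I(M;Y_0^T)/(nT)=G-\eta_n,\qquad\eta_n\to0 .
\]
By Fano's inequality and Proposition~\ref{prop:main}, it suffices to prove $\liminf\eta_n\log n\ge\kappa$. From \eqref{eq:master}, Lemma~\ref{lem:rate} and $\theta>0$,
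\begin{equation}\label{eq:small}
\avg{\Lambda(\bar Y,\hat X)}\le\eta_n+O(n^{-1/2}),\qquad\avg{\lambda(Y)}\to0 .
\end{equation}

Fix a small $\eps>0$. Below, $K$ is independent of $\eps$, while $O(\cdot)$ and $o(\cdot)$ may depend on it. Let $\N_\pm$ be the closed $\eps$-neighborhoods of $\Z_\pm$, so that $\pm\lambda\ge1/K$ on $\N_\pm$. Since $\avg{D(\bar Y)}\to0$ and $\avg{|Y-\bar Y|}\to0$, the expected time spent outside $\N_-\cup\N_+$ is $o(T)$.

\emph{Step 1: each passage has a cost.} Divide $J_0$ into cells with lengths in $[\eps/2,\eps]$. For cell $j$ choose Lipschitz functions $0\le h_j^\pm\le r_\pm$, supported in its interior, whose integrals are within $\eps^2$ of those of $r_\pm$ over the cell. Let $\sigma_j(t)$ be $-$ if the latest position of $Y$ outside the open cell was above it, and $+$ otherwise. The cells have disjoint interiors, so the definition of $r_\pm$ gives
\[
\Lambda(\bar Y,\hat X)\ge\sum_j\sigma_j\,h_j^{\sigma_j}(Y)\,f(Y,\hat X).
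\]

Each $\sigma_j$ is determined by the output history, so in expectation we may replace $\hat X$ by $X$ on the right. Between changes of $\sigma_j$, apply Dynkin's formula and \eqref{eq:gen} to a primitive of $\sigma_jh_j^{\sigma_j}$. Between two successive changes, $Y$ crosses the cell in the direction $\sigma_j$, and this primitive increases by $\int h_j^{\sigma_j}$. The directions alternate, and the first and last periods contribute $O(1)$. If $N_j$ is the number of changes of $\sigma_j$, we obtain
\begin{equation}\label{eq:V}
\avg{\Lambda(\bar Y,\hat X)}\ge\frac{\E V}T-O(1/n),\qquad V=\sum_j\frac{N_j}2\int(h_j^++h_j^-).
\end{equation}

Suppose that, on each of several nonoverlapping time intervals, $Y$ travels from within $\eps$ of a point $\zeta\in\Z$ to within $\eps$ of a point $\zeta'\in\Z$. It then crosses all cells between the two points, except those within $2\eps$ of either. Hence, on every path,
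\begin{equation}\label{eq:path}
V\ge\sum_{\text{intervals}}\big(\tfrac12S(\zeta,\zeta')-K\eps\big).
\end{equation}

\emph{Step 2: passages must be frequent.} Put $B=(\log n)^2$ and $\beta=(\frac12+\eps)\log n$. Divide $[0,T]$ into windows of length $B$, discarding the remainder. Call a window \emph{good} if $\int_s^t\lambda(Y)\le\beta$ on all its subintervals. Given the message, the input is deterministic. Rounding $s$ and $t$ to integers changes the integral by at most $K$. So Lemma~\ref{lem:expand}, Markov's inequality and a union bound show that a window is good with probability at least $1-KB^2n^{-\eps}$.

Cut a good window at the times when $Y$ completes a passage, within the window, from one of $\N_\pm$ to the other. Each resulting \emph{run} visits exactly one of the two sets, unless the window visits neither. For run $i$, let $\tau_i$ be the time spent in its set, $\tau_i'$ the remaining time, and $A_i$ the integral of $\lambda(Y)$. Among the states that the run visits in its set, take one with least $|\lambda|$, and let $\zeta_i\in\Z_\pm$ be within $\eps$ of it. With the sign of the set,
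\[
\pm A_i\ge(|\lambda(\zeta_i)|-K\eps)\tau_i-K\tau_i' .
\]

Let $d_i=\max(-A_i-\beta,0)$, so that $|A_i|\le\beta+d_i$. If $k$ runs have $d_i>0$, the rest of the window consists of at most $k+1$ intervals, each contributing at most $\beta$ to the integral of $\lambda$. Therefore
\[
\sum_id_i\le\beta-\int_{\text{window}}\lambda(Y).
\]
We also have $\tau_i\le(1+K\eps)\beta/|\lambda(\zeta_i)|+K(\tau_i'+d_i)$. Summing over the runs gives
\[
B\le(1+K\eps)\beta\sum_i\Pi(\zeta_i,\zeta_{i+1})+K\beta+K\tau'+K\Big(\beta-\int_{\text{window}}\lambda(Y)\Big),
\]
where the sum is over pairs of consecutive runs, and $\tau'$ is the time that the window spends outside $\N_-\cup\N_+$. This inequality also holds, with an empty sum, for a good window that visits neither set.

Sum over good windows and take expectations. The last three terms contribute $o(T)$. This is because $\beta/B\to0$, the expected time outside $\N_-\cup\N_+$ or outside good windows is $o(T)$, and $\avg{\lambda(Y)}\to0$. Thus
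\begin{equation}\label{eq:frequent}
\E\sum\Pi(\zeta_i,\zeta_{i+1})\ge\frac{(2-K\eps-o(1))\,T}{\log n}.
\end{equation}

\emph{Step 3: conclusion.} Consecutive points $\zeta_i,\zeta_{i+1}$ lie in opposite parts of $\Z$, so $S\ge\kappa\Pi$ for each pair. Also $\Pi\ge1/K$. By \eqref{eq:small}--\eqref{eq:frequent},
\[
\eta_n\log n\ge(\kappa/2-K\eps)(2-K\eps)-o(1).
\]
Let $n\to\infty$ and then $\eps\to0$.
\end{IEEEproof}

The same proof describes all good codes. Let $\nu_n$ be the expected number of passages of $Y$ between $\N_-$ and $\N_+$ per second, counting both directions. Then $2/\nu_n$ is the mean period of oscillation.

\begin{prop}\label{prop:osc}
For a pulsed channel satisfying (A), consider codes without feedback with $T\ge n$ and $I(M;Y_0^T)/T=nG-o(n)$. For each small enough $\eps>0$, we have $\nu_n\to0$, and $\nu_n\ge1/(K\log n)$ for large $n$. If in addition $\Z=\{y_1,y_2\}$ and $I(M;Y_0^T)/T\ge C_n-o(n/\log n)$, then
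\[
\limsup_{n\to\infty}\Big|\frac{2/\nu_n}{\log n}-\Pi(y_1,y_2)\Big|\le K\eps .
\]
\end{prop}

\begin{IEEEproof}
Each term in \eqref{eq:frequent} corresponds to a different passage, which gives the lower bounds on $\nu_n$. Applying \eqref{eq:path} to all passages, with \eqref{eq:small} and \eqref{eq:V}, gives
\[
\nu_n\Big(\tfrac12\min_{\Z_-\times\Z_+}S-K\eps\Big)\le\eta_n+O(n^{-1/2}).
\]
Hence $\nu_n\to0$. Under the additional hypotheses, $\eta_n\log n\le S/\Pi+o(1)$ by Proposition~\ref{prop:second}, which gives the matching upper bound.
\end{IEEEproof}

\subsection{IID inputs, and an example with three different slopes}

As the time step vanishes, the IID capacity is \cite{TE16b,ET18}
\[
\ciid=\max_{x\in[\L,\H]}n\Psi(x)\sum_y\pi_x(y)a(y),
\]
where $\pi_x$ is the stationary distribution at constant concentration $x$. Define the free energy $U_x(y)=\int_0^y\log(c(v)/x)\,dv$ on $[0,1]$. Let $\giid$ be the maximum of $g$ over all global minimizers of the functions $U_x$, $x\in[\L,\H]$.

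\begin{prop}\label{prop:iid}
Assume (A). Then $\limsup\ciid/n\le\giid$. If each $U_x$ has at most two global minimizers, then $\ciid/n\to\giid$.
\end{prop}

\begin{IEEEproof}
By detailed balance and Stirling's formula, $\pi_x(y)\propto\exp(-nU_x(y)+O(\log n))$, uniformly in $x$ and $y$. If $x_n\to x$, then $\pi_{x_n}$ concentrates on the global minimizers of $U_x$, all of which satisfy $c(y)=x$. This gives the upper bound.

Since $U_{x'}(y)=U_x(y)-y\log(x'/x)$, the minimizers of $U_{x'}$ tend to the largest minimizer of $U_x$ as $x'\downarrow x$, and to the smallest as $x'\uparrow x$. This gives the lower bound; the values $x=\L,\H$ can be ignored because $\Psi$ vanishes there.
\end{IEEEproof}

If $c$ is strictly increasing, then $\giid=G(0)=G(\infty)$. So without hysteresis the gap between feedback capacity and IID capacity is $o(n)$. For constant $k_\pm$ the common slope is $\max_x\Psi(x)k_+k_-/(k_+x+k_-)$, in agreement with \cite{TE16b}.

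For an example with hysteresis, take the Curie--Weiss rates $k_\pm(y)=e^{\pm\gamma(2y-1)}$. With $2y-1=\tanh\varphi$,
\begin{equation}\label{eq:cw}
c=e^{2\varphi-2\gamma\tanh\varphi},\qquad
g=\frac{\Psi(c)}{2\sqrt c\,\cosh\varphi},\qquad
\lambda=2\sqrt c\,\Big(\frac\gamma{\cosh\varphi}-\cosh\varphi\Big).
\end{equation}
For $\gamma>1$, let $\varphi_*>0$ solve $\varphi=\gamma\tanh\varphi$, and put $q=1/\cosh\varphi_*$. Concavity of $\tanh$ gives $\gamma q^2<1$. Call the input range \emph{centered} if $\Psi(x)/\sqrt x$ is largest at $x=1$. A range with any given ratio $\H/\L$ can be centered by rescaling it.

\begin{prop}\label{prop:cw}
For Curie--Weiss rates with $\gamma>1$ and a centered range satisfying (A), the channel is pulsed. With $g_0=\Psi(1)/2$,
\[
\lim_{n\to\infty}\frac{\ciid}n=qg_0\ <\ \frac{1+q}{1+\gamma q}\,g_0\ \le\ \lim_{n\to\infty}\frac{C_n}n\ <\ \lim_{n\to\infty}\frac{C_n(\infty)}n=g_0 .
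\]
A feedback link attains the slope $g_0$ if and only if $R\ge2(\gamma-1)$.
\end{prop}

\begin{IEEEproof}
By \eqref{eq:cw}, $g\le g_0/\cosh\varphi$, with equality at $\varphi=0$ and $\varphi=\pm\varphi_*$. So $g$ has the unique maximizer $\varphi=0$, where $\lambda=2(\gamma-1)>0$. This proves the claims about feedback.

The global minimizers of $U_1$ are $\pm\varphi_*$. For $x>1$ those of $U_x$ lie beyond $\varphi_*$, where $c$ is strictly increasing, so there is only one. The case $x<1$ is symmetric. Proposition~\ref{prop:iid} gives the slope $qg_0$.

At $\varphi_*$ we have $\lambda=2(\gamma q-1/q)<0$. The mixture of $0$ and $\varphi_*$ with mean exponent zero has mean rate $g_0(1+q)/(1+\gamma q)$. Since $q\sqrt\gamma<1$, this exceeds $g_0/\sqrt\gamma$, which in turn exceeds $qg_0$. Every state with $\lambda\le0$ has $\cosh^2\varphi\ge\gamma$, hence $g\le g_0/\sqrt\gamma$. So the channel is pulsed.
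\end{IEEEproof}

For instance, take $\gamma=2$ and $\H/\L=100$. Centering gives $\H\approx5.47$. The local extreme values of $c$ are about $0.34$ and $2.90$, so (A) holds. The IID slope is about $0.29\,g_0$, while the capacity slope is at least $0.81\,g_0$. A feedback link of two nats per second raises the slope to $g_0$.

Over ranges that need not be centered, the ratio $G(0)/\giid$ is unbounded. Let $\H$ be $e$ times the local maximum value of $c$, let $\L=1/\H$, and let $\gamma\to\infty$. At that local maximum $\lambda=0$ and $g\sim\frac12\sqrt{\H/(e\gamma)}$. On the other hand $\Psi(x)\le x\log(\H/x)$ gives $\giid\le q\sqrt\H/e$, and $q\sim2e^{-\gamma}$.

\section{Discussion}

The three capacities that coincide for independent receptors optimize the same function $g$ under three different restrictions. IID inputs reach only the states of least free energy. Complete feedback reaches every steady state. Coding without feedback reaches every mixture of steady states that is stable on average. Feedback helps here by stabilizing the population, which is why a link of fixed capacity can raise the forward rate by an amount proportional to $n$.

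Pulsatile signaling, as in \emph{Dictyostelium}, has been explained by receptor desensitization \cite{LG89}. Proposition~\ref{prop:osc} identifies a separate mechanism. Two-state receptors with no desensitized state can require oscillation, with a period set by two relaxation rates and the logarithm of the number of receptors. We do not claim that cAMP receptors operate in this regime.

Our results are asymptotic in $n$, and for pulsed channels the convergence is slow. They do not give the exact capacity of a small cluster such as the pair in \cite{TE16b}. Like that paper, we allow arbitrarily fast changes of concentration. We also rely on mean-field coupling and on (A). If (A) fails, some switches between branches may occur only through rare fluctuations, and our lower bounds do not apply. Those channels, and receptors with spatial coupling or more than two states, remain open.

\begin{thebibliography}{99}
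\bibitem{TE16a} P. J. Thomas and A. W. Eckford, ``Capacity of a simple intercellular signal transduction channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 12, 2016.
\bibitem{TE16b} P. J. Thomas and A. W. Eckford, ``Shannon capacity of signal transduction for multiple independent receptors,'' in \emph{Proc. IEEE ISIT}, 2016, arXiv:1604.03508.
\bibitem{TF15} M. Tahmasbi and F. Fekri, ``On the capacity achieving probability measures for molecular receivers,'' arXiv:1511.02307, 2015.
\bibitem{ET18} A. W. Eckford and P. J. Thomas, ``The channel capacity of channelrhodopsin and other intensity-driven signal transduction receptors,'' arXiv:1804.04533, 2018.
\bibitem{CB05} J. Chen and T. Berger, ``The capacity of finite-state Markov channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 3, 2005.
\bibitem{PAW14} H. H. Permuter, H. Asnani, and T. Weissman, ``Capacity of a POST channel with and without feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 10, 2014.
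\bibitem{ZCW26} X. Zhang, J. Chen, and G. Wang, ``Feedback does not increase the capacity of approximately memoryless surjective POST channels,'' arXiv:2603.08886, 2026.
\bibitem{SMW11} M. Skoge, Y. Meir, and N. S. Wingreen, ``Dynamics of cooperativity in chemical sensing among cell-surface receptors,'' \emph{Phys. Rev. Lett.}, vol. 107, 2011.
\bibitem{LSG16} S. Lahiri, J. Sohl-Dickstein, and S. Ganguli, ``A universal tradeoff between power, precision and speed in physical communication,'' arXiv:1603.07758, 2016.
\bibitem{MIW19} M. Meijers, S. Ito, and P. R. ten Wolde, ``The behaviour of information flow near criticality,'' arXiv:1906.00787, 2019.
\bibitem{CM26} Z. Cui and S. Marzen, ``An investigation of the channel capacity of bacterial chemotactic sensors for low chemoattractant concentrations,'' arXiv:2601.02446, 2026.
\bibitem{Kab78} Yu. M. Kabanov, ``The capacity of a channel of the Poisson type,'' \emph{Theory Probab. Appl.}, vol. 23, 1978.
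\bibitem{Dav80} M. H. A. Davis, ``Capacity and cutoff rate for Poisson-type channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 26, no. 6, 1980.
\bibitem{Kur70} T. G. Kurtz, ``Solutions of ordinary differential equations as limits of pure jump Markov processes,'' \emph{J. Appl. Probab.}, vol. 7, 1970.
\bibitem{TM04} S. Tatikonda and S. Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 7, 2004.
\bibitem{NEMM04} G. N. Nair, R. J. Evans, I. M. Y. Mareels, and W. Moran, ``Topological feedback entropy and nonlinear stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 9, 2004.
\bibitem{Yuk16} S. Y\"uksel, ``Stationary and ergodic properties of stochastic nonlinear systems controlled over communication channels,'' \emph{SIAM J. Control Optim.}, vol. 54, 2016.
\bibitem{GKY21} N. Garcia, C. Kawan, and S. Y\"uksel, ``Ergodicity conditions for controlled stochastic nonlinear systems under information constraints: A volume growth approach,'' arXiv:1912.06351.
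\bibitem{Rue96} D. Ruelle, ``Positivity of entropy production in nonequilibrium statistical mechanics,'' \emph{J. Stat. Phys.}, vol. 85, 1996.
\bibitem{KC15} C. K. Kourtellaris and C. D. Charalambous, ``Information structures for feedback capacity of channels with memory and transmission cost: Stochastic optimal control \& variational equalities, Part I,'' arXiv:1512.04514, 2015.
\bibitem{Kif81} Y. Kifer, ``The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point,'' \emph{Israel J. Math.}, vol. 40, 1981.
\bibitem{Bre81} P. Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
\bibitem{Nash58} J. Nash, ``Continuity of solutions of parabolic and elliptic equations,'' \emph{Amer. J. Math.}, vol. 80, 1958.
\bibitem{Gal68} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{LG89} Y. Li and A. Goldbeter, ``Frequency specificity in intercellular communication,'' \emph{Biophys. J.}, vol. 55, 1989.
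\end{thebibliography}

\end{document}
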